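# Matching with Crossing Cuts: A Trichotomy for Hereditary Crossing Rules and Bounded Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing a maximum weight set of edges of a graph subject to a capacity on each cut of a given family. For noncrossing families this is integral multicommodity flow in a tree. Garg, Vazirani, and Yannakakis solved that case for unit weights and capacities, and asked whether some crossing cuts can be allowed. We settle the question for every class of families that is closed under deleting cuts and is defined by the pairwise relations between cuts. For unit capacities there are exactly six types of obstruction. If the class contains one of the first five in all sizes, the problem is APX-hard; this happens as soon as each cut may cross one other. If only the sixth occurs in all sizes, the problem is NP-hard and has a polynomial-time approximation scheme. In all other cases it can be solved in polynomial time. For capacities bounded by a constant $B\ge2$ the same classification holds with one additional APX-hard obstruction.

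**Key Words.** Cross-free-cut matching, Integral multicommodity flow, Crossing cuts, Approximation scheme, APX-hard.

## 1. Introduction

An instance of the *maximum $\mathcal F$-matching* problem consists of a graph $G=(V,E)$ with nonnegative edge weights, an explicit list $\mathcal F$ of distinct cuts of $V$, and an integer capacity $b(S)$ for each cut $S\in\mathcal F$. An edge *uses* a cut if its ends lie on different sides. We seek a maximum weight set of edges in which at most $b(S)$ edges use $S$, for every $S\in\mathcal F$. Parallel edges are allowed. When $\mathcal F$ consists of the singleton cuts and all capacities are 1, this is ordinary matching.

Two cuts *cross* if each side of one meets each side of the other. Garg, Vazirani, and Yannakakis [7] showed that the problem for noncrossing families, which they called cross-free-cut matching, is equivalent to integral multicommodity flow in trees. For unit weights they gave a polynomial-time algorithm when all capacities are 1, and proved MAX SNP-hardness for trees of height 3 with capacities 1 and 2. The weighted unit-capacity case is also polynomial [13]. So is the case of arbitrary capacities on a tree with only one branching vertex [10]. For general trees, constant factor approximations are given in [7], [4], and [9].

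With arbitrary crossing cuts the problem contains maximum independent set. This led the authors of [7, Section 8] to ask whether there is a polynomially solvable generalization in which certain cuts may cross. We know of no earlier answer. In this paper we prove lower bounds that limit such generalizations, and show that within the following framework there are no other limits.

Two families of cuts have the same *pattern* if there is a bijection between their sides that preserves complementation and inclusion. A *crossing rule* is a class of families that is closed under taking subfamilies and under passing to a family with the same pattern. Examples are "no two cuts cross," "each cut crosses at most $d$ others," "the family is a union of $k$ noncrossing families," and the much studied condition "no $k$ cuts cross pairwise" (see [14]).

To describe the obstructions, fix a root vertex and identify each cut with the side that avoids the root. Two sets then cross iff they intersect and neither contains the other. A *chain* is a family of nested sets, and a *star* is a family of pairwise disjoint sets. The obstructions of *order* $n$ are as follows.

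- A *clique* consists of $n$ pairwise crossing sets.
- A *grid* consists of two families of $n$ sets, each a chain or a star, such that every set of the first crosses every set of the second. There are three types: chain–chain, chain–star, and star–star.
- A *windmill* consists of $n$ crossing pairs $S_i,T_i$ whose unions $S_i\cup T_i$ are pairwise disjoint.
- A *necklace* consists of a chain $C_1\subset\dots\subset C_n$ and pairwise disjoint sets $X_{ij}$, $1\le i,j\le n$. The set $X_{ij}$ crosses $C_i$, is contained in $C_k$ for $k>i$, and is disjoint from $C_k$ for $k<i$.
- A *bunch* consists of $n$ pairwise disjoint sets together with two disjoint subsets of each.

A rule *admits* a type of obstruction if it contains the obstruction of that type of every order.

**THEOREM 1.1 (Trichotomy Theorem).** *Fix a crossing rule $\mathcal C$ and an integer $B\ge1$. Consider the maximum $\mathcal F$-matching problem restricted to families $\mathcal F\in\mathcal C$ and capacities at most $B$.*

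(a) *If $\mathcal C$ admits cliques, windmills, or one of the three types of grid, or if $B\ge2$ and $\mathcal C$ admits bunches, then the problem is APX-hard, even for unit weights.*

(b) *If* (a) *does not apply and $\mathcal C$ admits necklaces, then the problem is NP-hard, even for unit weights and capacities, and it has a polynomial-time approximation scheme for arbitrary weights.*

(c) *In all other cases the problem can be solved in polynomial time for arbitrary weights.*

None of the seven types can be dropped from the list (Section 7). The exponents of the running times depend on $\mathcal C$ and $B$.

For unit capacities, part (a) shows that the tractability of noncrossing families is lost if each cut may cross just one other cut, since this rule admits windmills. On the other hand, part (c) gives an affirmative answer to the question of [7]. Fix $d$ and $n\ge3$, let each cut cross at most $d\ge 1$ others, and forbid windmills of order $n$. This rule is polynomially solvable and contains all noncrossing families. It also contains arbitrarily long sequences of crossing pairs with $S_i\cup T_i\subseteq S_{i+1}\cap T_{i+1}$, which cannot be made noncrossing by deleting a bounded number of cuts. Thus the complexity depends on how the crossings are arranged, and not only on their number.

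Some cases of part (a) are known in other language. Cliques give the hardness noted in [7], grids with a star contain three-dimensional matching, and chain–chain grids give the two-track interval problem of Bar-Yehuda *et al.* [3]. Our main contribution is to find the complete list and to prove that it is complete.

For this we show that a family without the obstructions of part (a) is a laminar family lying below a bounded number of chains, apart from a bounded number of cuts. We arrange its cuts in layers so that, up to one source of interaction, only boundedly many edges of a solution connect the two sides of any layer boundary. The remaining interaction is bounded when necklaces are excluded. Otherwise it can be removed at small cost by the shifting technique of Baker [2]. The layers are in the spirit of layering partitions of graphs [5]. The idea that the absence of large grids makes a system of cuts tree-like appears, for cube complexes, in the work of Hagen [8].

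## 2. Preliminaries

From now on cuts are nonempty sets that avoid the root. The pattern of a family is determined by recording, for each pair of sets, whether they cross, are disjoint, or are nested (and in which direction). Hence each obstruction is a single pattern. An obstruction of order $n+1$ contains one of the same type of order $n$. So for every rule there is an $n\ge2$ such that its families contain no obstruction of order $n$ of any type that it does not admit.

We call a set of edges that respects the capacities an *$\mathcal F$-matching*. The algorithms allow capacity 0. Edges that use no cut can always be taken, and we ignore them.

A family is *laminar* if no two of its sets cross. It is a *spider* if it is a union of chains such that sets from different chains are disjoint. Call a family *basic* if it is laminar and $B=1$, or if it is a spider and $B\ge2$. The next proposition collects known results [7], [13], [10]; we include the short arguments.

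**PROPOSITION 2.1.** *For basic families a maximum weight $\mathcal F$-matching can be found in polynomial time.*

PROOF. Let $B=1$, and delete the cuts of capacity 0 together with the edges that use them. If $\mathcal F$ is a star, every edge uses at most two cuts and we have a weighted matching problem.

Otherwise let $X$ be minimal among the sets that properly contain another. The sets properly inside $X$ form a star. Let $\mu$ be the optimum for the edges with both ends in $X$. For $u\in X$, let $\mu_u$ be this optimum when the set of the star containing $u$, if any, may not be used. Delete the star and the edges inside $X$. Subtract $\mu-\mu_u$ from the weight of each edge $uv$ with $u\in X$ and $v\notin X$, discarding edges whose weight becomes negative. At most one edge of a solution uses $X$, so the optimum drops by exactly $\mu$. We repeat with the smaller family.

For a spider, write the capacity constraints as equations with slack variables. From the equation of each set subtract that of the next smaller set of its chain, if there is one. In each column of the resulting integer matrix the absolute values sum to at most 2. Integer programs with this property, with bounds on the variables, are solvable in polynomial time ([6]; see [12, Chapter 36]). □

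## 3. The Lower Bounds

We write $\alpha$ for the independence number. Finding a maximum independent set in a cubic graph is APX-hard [1]. Subdividing an edge twice increases $\alpha$ by exactly 1, and independent sets can be transferred efficiently in both directions with this change in size [11].

Throughout this section $H$ is a cubic graph on $N$ vertices, and $H'$ is obtained by subdividing every edge of $H$ twice. Since $\alpha(H)\ge N/4$,
$$\alpha(H')=\alpha(H)+\tfrac32N\le7\alpha(H).$$
So passing from $H$ to $H'$ is an L-reduction, and maximum independent set is APX-hard on the graphs $H'$.

Say that $\mathcal F$ *represents* a graph $J$ if the edges of $J$ can be assigned distinct cuts of $\mathcal F$ with the following property. For each vertex $x$ of $J$, some pair of vertices of $V$ is separated by exactly the cuts assigned to the edges at $x$. Let $G$ have one edge joining such a pair for each $x$, and let all capacities be 1. Then the $\mathcal F$-matchings are precisely the independent sets of $J$.

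### 3.1. Cliques, Grids, and Windmills

**LEMMA 3.1.** *The edges of $H'$ can be colored red and blue so that every monochromatic component has at most two edges.*

PROOF. At each vertex of $H$, color two of the three incident edges of $H'$ red and the third blue. Color the middle edge of a subdivided edge red if both its neighbors are blue, and blue otherwise.

A red component is then a single middle edge or the two red edges at a vertex of $H$. No two blue edges meet at a vertex of $H$, and a blue middle edge has at most one blue neighbor. □

**THEOREM 3.2.** *For unit weights and capacities, the problem is APX-hard on cliques, on windmills, and on each of the three types of grid.*

PROOF. For each type we construct a family of polynomial size that represents $H'$. Note that the red edges at a vertex $x$ of $H'$ lie in one monochromatic component, and so do the blue edges at $x$.

*Cliques.* Let $V$ consist of the subsets of $E(H')$ of size at most 3, with root $\emptyset$. Assign to the edge $f$ the set $\{v\in V:f\in v\}$. These sets cross pairwise. For a vertex $x$, take the pair formed by $\emptyset$ and the set of edges at $x$.

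*Windmills.* Take a root and, for the $i$th monochromatic component, three vertices $a_i,a_i',a_i''$. Put $S_i=\{a_i,a_i'\}$ and $T_i=\{a_i,a_i''\}$, and assign distinct sets from this pair to the edges of the component. For every subfamily of $\{S_i,T_i\}$, some vertex lies in exactly the sets of that subfamily. For $x$, pair the vertex that corresponds in this way to its red edges with the vertex that corresponds to its blue edges.

*Grids.* Let $n=|E(H')|$. On $\{0,\dots,n\}$ consider the chain whose $i$th set is $\{i,\dots,n\}$ and the star whose $i$th set is $\{i\}$, for $1\le i\le n$. In either family, any collection of at most two consecutive sets is exactly the collection separating some two points:

| Sets | Points for the chain | Points for the star |
|---|---|---|
| none | $0,\ 0$ | $0,\ 0$ |
| $i$ | $i-1,\ i$ | $0,\ i$ |
| $i$ and $i+1$ | $i-1,\ i+1$ | $i,\ i+1$ |

Let $V=\{0,\dots,n\}^2$, with root $(0,0)$. Taking the preimages of a chain or a star in each coordinate gives a grid of any desired type. Assign sets of the first coordinate to the red edges and sets of the second coordinate to the blue edges, so that the edges of each component receive consecutive sets. For $x$, the table gives points $y,y'$ for its red edges and $z,z'$ for its blue edges. Take the pair $(y,z),(y',z')$. □

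### 3.2. Bunches

**THEOREM 3.3.** *For unit weights and capacities 1 and 2, the problem is APX-hard on families with the pattern of a subfamily of a bunch.*

PROOF. For each vertex $u$ of $H$, let $us_u$ be the blue edge of $H'$ at $u$. Call all other edges of $H'$ *ordinary*. The set $V$ consists of a root, a vertex $v_f$ for each ordinary edge $f$, and vertices $z_u,a_u,a_u'$ for each vertex $u$ of $H$. The cuts are $\{v_f\}$, $\{a_u\}$, and $\{a_u'\}$, with capacity 1, and $\{z_u,a_u,a_u'\}$, with capacity 2. This family has the required pattern. The graph $G$ has the following edges.

- For a vertex $u$ of $H$ with ordinary edges $f,g$, it has two *main* edges $a_uv_f$ and $a_u'v_g$, and a *spare* edge $a_ua_u'$.
- For the vertex $s_u$, with ordinary edge $f$, it has the edge $z_uv_f$.
- For any other subdivision vertex, with edges $f,g$, it has the edge $v_fv_g$.

The use of a spare edge to tie two edges together comes from [7, Theorem 4.2].

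Given an independent set $I$ of $H'$, take both main edges for each vertex of $H$ in $I$, the spare edge for each other vertex of $H$, and the edges of the subdivision vertices in $I$. This is an $\mathcal F$-matching of size $N+|I|$.

Conversely, consider any $\mathcal F$-matching. If it does not contain both main edges of $u$, it contains at most one of the three edges of $u$, and we may take the spare edge instead. After these changes its size is $N+|I|$, where $I$ consists of the vertices of $H$ with both main edges chosen and the subdivision vertices whose edge is chosen. The cut $\{v_f\}$ prevents both ends of an ordinary edge $f$ from being in $I$. The cut $\{z_u,a_u,a_u'\}$ does the same for $us_u$. So $I$ is independent. Since $N\le\alpha(H')$, this is an L-reduction. □

These instances are integral flow problems on trees of height 2. Thus the height 3 in the hardness theorem of [7] can be lowered to 2, whereas height 1 is polynomial [7].

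### 3.3. Necklaces

**THEOREM 3.4.** *For unit weights and capacities, the problem is NP-hard on necklaces.*

PROOF. Let $n=3N+2$. Take vertices $o_i$ in position $i$, for $0\le i\le n$. For $1\le i,j\le n$, take a vertex $x_{ij}$ in position $i-1$ and a vertex $y_{ij}$ in position $i$. Let $C_i$ be the set of vertices in positions less than $i$, and let $X_{ij}=\{x_{ij},y_{ij}\}$. This is a necklace with root $o_n$. We call $X_{i1},\dots,X_{in}$ its $i$th *row*. We use four kinds of pairs:

| Pair | Cuts that separate it |
|---|---|
| $x_{ij},\ y_{ij'}$ with $j\ne j'$ | $C_i,\ X_{ij},\ X_{ij'}$ |
| $x_{ij},\ o_i$ | $C_i,\ X_{ij}$ |
| $x_{ij},\ x_{ij'}$ with $j\ne j'$ | $X_{ij},\ X_{ij'}$ |
| $y_{ij},\ x_{i+1,j'}$ | $X_{ij},\ X_{i+1,j'}$ |

Number the vertices of $H$ from 1 to $N$, and give the cuts $C_i,X_{i1},X_{i2}$ to the three edge ends at vertex $i$. For an edge $ik$ with $i<k$, form a sequence of cuts as follows. Start with the cut of its end at $i$, and continue with one unused set from each of the rows $i,i+1,\dots,k$. Finish with the cut of its end at $k$, preceded if necessary by one more unused set from row $k$ to make the length odd. Each row supplies at most $2+2|E(H)|=n$ sets.

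Replace the edge $ik$ by a path whose edges are assigned the cuts of this sequence, and call the resulting graph $J$. The first line of the table supplies the pairs for the vertices of $H$, and the other lines supply those for the subdivision vertices. So the necklace represents $J$. Every edge of $H$ was subdivided an even number of times, so $\alpha(J)$ determines $\alpha(H)$. □

This proves all the hardness statements of Theorem 1.1.

## 4. Families Without Obstructions

In Sections 4–6 we fix $n\ge2$ and $B$. We assume that $\mathcal F$ contains no clique, grid, or windmill of order $n$, and, if $B\ge2$, no bunch of order $n$. Let $t=R(n,n,n)$ and $p=R(n,2n)$, where $R$ denotes the Ramsey number.

**LEMMA 4.1.** *There are no $t$ sets of $\mathcal F$ that all cross the same $t$ sets of $\mathcal F$.*

PROOF. Two sets are crossing, nested, or disjoint. As there is no clique of order $n$, any $t$ sets include a chain or a star of size $n$. Applying this to both groups would give a grid of order $n$. □

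**LEMMA 4.2.** *In polynomial time we can partition $\mathcal F$ into families $\mathcal A$, $\mathcal U$, and $\mathcal L$ such that*

(i) *$|\mathcal A|$ is bounded by a function of $n$;*

(ii) *every antichain of $\mathcal U$ has at most $p$ sets;*

(iii) *$\mathcal L$ is basic;*

(iv) *no set of $\mathcal L$ contains a set of $\mathcal U$.*

PROOF. Call two sets of $\mathcal F$ a *bad pair* if they cross, or if $B\ge2$ and they are disjoint. Let $\mathcal U$ consist of the sets that contain both members of some bad pair. Among the remaining sets choose a maximal collection of crossing pairs $(S_i,T_i)$, $1\le i\le m$, with no set repeated. Let $\mathcal A$ consist of these $2m$ sets, and let $\mathcal L$ be the rest.

Any set of $\mathcal F$ that contains a set of $\mathcal U$ is in $\mathcal U$, which gives (iv). By maximality $\mathcal L$ is laminar. If $B\ge2$, the sets inside any member of $\mathcal L$ form a chain, so $\mathcal L$ is a spider. This gives (iii).

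An antichain of $p$ sets of $\mathcal U$ contains no clique of order $n$, so it includes $2n$ pairwise disjoint sets. Each of these contains a bad pair. Either $n$ of the pairs are crossing and form a windmill, or $B\ge2$ and $n$ of them are disjoint pairs, which form a bunch with the sets containing them. Both are excluded, and (ii) follows.

It remains to bound $m$. Color each pair of indices $i<j$ by the first of
$$(S_i,S_j),\quad(S_i,T_j),\quad(T_i,S_j),\quad(T_i,T_j)$$
that is a crossing pair, and by a fifth color if none is. If $m\ge R(2t,2t,2t,2t,2t)$, there is a monochromatic set of $2t$ indices. In any of the first four colors, its first $t$ and last $t$ indices contradict Lemma 4.1.

In the fifth color, suppose that sets from two different pairs intersect. They are then nested, say $S_j\subset S_i$ after renaming. The set $T_j$ meets $S_j$, and hence meets $S_i$. It does not cross $S_i$, and it does not contain $S_i$ because it does not contain $S_j$. So $T_j\subset S_i$. This puts $S_i$ in $\mathcal U$, a contradiction. Hence the $2t\ge n$ pairs have disjoint unions and form a windmill, which is excluded. This proves (i). □

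Call a set of $\mathcal U$ *wide* if it is crossed by $n+2t$ pairwise disjoint sets of $\mathcal L$. This can be tested by counting the minimal sets among those of $\mathcal L$ that cross it.

**LEMMA 4.3.** *If, in addition, $\mathcal F$ contains no necklace of order $n$, then at most $2ntp$ sets are wide.*

PROOF. Otherwise, by (ii) and Dilworth's theorem, there is a chain $D_0\subset D_1\subset\dots\subset D_{2nt}$ of wide sets. Fix $i$ with $1\le i\le n$, put $c=(2i-1)t$, and take $n+2t$ disjoint sets of $\mathcal L$ that cross $D_c$. Let $X$ be one of them. By (iv), $X$ contains no $D_j$.

If $X\not\subseteq D_{c+t}$, then $X$ crosses all of $D_{c+1},\dots,D_{c+t}$. If $X$ meets $D_{c-t}$, then $X$ crosses all of $D_{c-t},\dots,D_{c-1}$. By Lemma 4.1 each of these events occurs for fewer than $t$ sets $X$. So we can choose $n$ of the sets, $X_{i1},\dots,X_{in}$, inside $D_{2it}\setminus D_{(2i-2)t}$.

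These differences are disjoint for different $i$. The sets $X_{ij}$ and $C_i=D_{(2i-1)t}$ therefore form a necklace of order $n$. □

## 5. Ranking the Cuts

In this section we arrange the cuts of $\mathcal U\cup\mathcal L$ in layers. We use only Lemma 4.1 and properties (ii)–(iv). These remain true if sets are moved from $\mathcal U$ to $\mathcal A$.

The *depth* of $D\in\mathcal U$ is the largest size of a chain of $\mathcal U$ whose smallest set is $D$. A proper subset has strictly greater depth. So the family $\mathcal U_\ell$ of sets of depth $\ell$ is an antichain, and $|\mathcal U_\ell|\le p$. A set $D$ of depth $\ell$ is the smallest set of a chain whose depths are $\ell,\ell-1,\dots,1$. If $\ell\ge t$, we fix such a chain and call its $t$ smallest sets the *tower* of $D$.

The *level* of a vertex is the largest depth of a set of $\mathcal U$ containing it, or 0 if there is none. For $\ell\ge1$, a vertex has level at least $\ell$ iff it lies in a set of $\mathcal U_\ell$.

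For $X\in\mathcal L$, let $lo(X)$ and $hi(X)$ be the smallest and largest level of a vertex of $X$. We say that $X$ *straddles* $\ell$ if $lo(X)<\ell\le hi(X)$. We call $X$ *long* if $hi(X)-lo(X)\ge2t$, and *short* otherwise. A set of $\mathcal L$ inside a short set is short. The maximal short sets are called *clusters*. They are pairwise disjoint, because $\mathcal L$ is laminar.

The *rank* of a cut is defined as follows.

- A set of $\mathcal U$ has rank equal to its depth.
- A long set $X$ has rank $lo(X)$.
- A short set has rank $lo(Y)$, where $Y$ is the cluster containing it.

For $\ell\ge1$, let $\mathcal Z_\ell$ consist of the following cuts:

1. the sets of $\mathcal U$ with depth between $\ell-t$ and $\ell+2t$, inclusive;
2. the sets of $\mathcal U$ with depth less than $\ell-t$ that cross a set of $\mathcal U_\ell$;
3. the long sets that straddle $\ell$.

**CLAIM 5.1.** $|\mathcal Z_\ell|\le7tp$.

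PROOF. There are at most $(3t+1)p$ sets of the first kind.

Let $S$ be of the second kind, crossing $D\in\mathcal U_\ell$, and let $D'$ be in the tower of $D$. Since $D\subseteq D'$, the set $S$ meets $D'$ and does not contain it. Also $S\not\subseteq D'$, since $S$ has smaller depth. So $S$ crosses the whole tower. By Lemma 4.1 there are fewer than $t$ such sets for each $D$, and at most $tp$ in all.

Let $X$ be of the third kind. Put $k=\ell+t-1$ if $hi(X)\ge\ell+t-1$, and $k=\ell$ otherwise. In both cases
$$lo(X)\le k-t\qquad\text{and}\qquad hi(X)\ge k;$$
in the second case the first inequality holds because $X$ is long. Thus $k\ge t$, and $X$ meets some $D\in\mathcal U_k$. It also has a vertex of level at most $k-t$, which lies in no set of the tower of $D$. By (iv), $X$ crosses the whole tower. There are at most $2p$ choices of $D$, so by Lemma 4.1 there are at most $2tp$ sets of the third kind. □

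**LEMMA 5.2.** *Suppose that an edge uses a cut of rank at least $\ell$ and a cut of rank less than $\ell$. Then it uses a cut of $\mathcal Z_\ell$ or a cluster that straddles $\ell$.*

PROOF. Let the edge $uv$ use $S$, of rank at least $\ell$, and $T$, of rank less than $\ell$. Say $u\in S$. The rank of a set never exceeds the level of any of its vertices, so $u$ lies in some $D\in\mathcal U_\ell$. If $v\notin D$, the edge uses $D\in\mathcal Z_\ell$. Hence assume $u,v\in D$. Both ends then have level at least $\ell$, and $T$ contains exactly one of them.

If $T\in\mathcal U$, then $T$ meets $D$ and does not contain it. Having smaller depth, it is not contained in $D$ either. So $T$ crosses $D$ and belongs to $\mathcal Z_\ell$.

If $T$ is long, then $lo(T)<\ell\le hi(T)$, and again $T\in\mathcal Z_\ell$.

If $T$ is short, its cluster $Y$ straddles $\ell$. We are done if the edge uses $Y$, so assume $u,v\in Y$. Then $S$ meets $Y$ and does not contain it. If $S$ were in $\mathcal L$, it would lie inside $Y$ by laminarity, and would have the same rank as $T$. So $S\in\mathcal U$, and
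$$\ell\le\operatorname{depth}(S)\le\operatorname{level}(u)\le hi(Y)<lo(Y)+2t<\ell+2t.$$
Hence $S\in\mathcal Z_\ell$. □

## 6. Finding and Approximating the Maximum $\mathcal F$-Matching

Both algorithms use the same dynamic program. Given a partition of a family into *blocks* $\mathcal F_1,\dots,\mathcal F_q$, say that an edge *spans* $i$ if it uses a cut in a block of index less than $i$ and a cut in a block of index at least $i$.

**LEMMA 6.1.** *Fix $h$ and $B$. Suppose that each block becomes basic when at most $h$ given cuts are deleted, and that for each $i$ every feasible solution has at most $h$ edges spanning $i$. Then an optimal solution can be found in polynomial time.*

PROOF. Call an edge *local* to $\mathcal F_i$ if all the cuts it uses are in $\mathcal F_i$. An edge that uses a cut of $\mathcal F_i$ is local to it, or spans $i$, or spans $i+1$.

Form an acyclic digraph with nodes $(i,P)$, where $1\le i\le q+1$ and $P$ is a set of at most $h$ edges spanning $i$. There is an arc from $(i,P)$ to $(i+1,P')$ if $P$ and $P'$ agree on the edges that span both $i$ and $i+1$, and $P\cup P'$ respects the capacities of $\mathcal F_i$. The length of this arc is the weight of $P'\setminus P$, plus the maximum weight of a set of local edges that fits in the remaining capacities of $\mathcal F_i$.

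To compute this maximum, enumerate the at most $hB$ chosen local edges that use one of the given cuts, and apply Proposition 2.1 to the local edges that use none of them. The digraph can thus be built in polynomial time.

The indices spanned by an edge are consecutive. So along a path from $(1,\emptyset)$ to $(q+1,\emptyset)$, an edge is chosen at all of these indices or at none, and if chosen its weight is counted once. Every such path therefore gives a feasible solution whose weight is the length of the path. Conversely, every feasible solution gives a path whose length is at least its weight. A longest path yields the optimum. □

The family $\mathcal A$ is handled by enumeration. At most $B|\mathcal A|$ edges of a solution use a cut of $\mathcal A$. For each feasible choice of these edges, we subtract their use from all capacities and then delete $\mathcal A$ and every edge that uses it. This leaves polynomially many instances on $\mathcal U\cup\mathcal L$. Solving each of them exactly, or within a factor $1-\varepsilon$, does the same for the original instance.

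**THEOREM 6.2.** *Under the assumptions of Section 4, if $\mathcal F$ also contains no necklace of order $n$, then a maximum weight $\mathcal F$-matching can be found in polynomial time.*

PROOF. Move the wide sets from $\mathcal U$ to $\mathcal A$. By Lemma 4.3, $|\mathcal A|$ is still bounded. Remove $\mathcal A$ as above, and define ranks using the new $\mathcal U$. Let the cuts of each rank form a block, in order of rank. A block has at most $p$ sets of $\mathcal U$, and its other sets form a basic family.

A cluster that straddles $\ell$ meets some $D\in\mathcal U_\ell$ and has a vertex outside $D$. By (iv) it crosses $D$. Clusters are disjoint and $D$ is not wide, so at most $p(n+2t)$ clusters straddle $\ell$. By Claim 5.1 and Lemma 5.2, Lemma 6.1 applies with
$$h=B\bigl(7tp+p(n+2t)\bigr).\qquad\square$$

**THEOREM 6.3.** *Under the assumptions of Section 4, the maximum weight $\mathcal F$-matching problem has a polynomial-time approximation scheme.*

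PROOF. Remove $\mathcal A$ as above, and let $k=\lceil4t/\varepsilon\rceil$. For each residue $\theta$ modulo $k$ we solve the following instance. *Mark* the integers $\ell\ge1$ with $\ell\equiv\theta\pmod k$, and delete every edge that uses a cluster straddling a marked integer. Order the cuts by rank and start a new block at each marked rank.

A block has at most $kp$ sets of $\mathcal U$, and its other sets form a basic family. By Lemma 5.2, a surviving edge that spans the boundary at a marked $\ell$ uses a cut of $\mathcal Z_\ell$. So Lemma 6.1, with $h=\max(kp,7Btp)$, solves this instance exactly.

An edge uses at most two clusters, and a cluster straddles fewer than $2t$ integers. Hence each edge is deleted for fewer than $4t$ values of $\theta$. For some $\theta$, the deleted edges carry at most a fraction $4t/k\le\varepsilon$ of the weight of a fixed optimal solution. We return the best of the $k$ solutions. □

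If a rule does not fall under part (a), its families satisfy the assumptions of Section 4 for some fixed $n$. If it does not admit necklaces either, we can choose $n$ to exclude these as well. Theorems 6.2 and 6.3 thus complete the proof of Theorem 1.1.

## 7. Minimality and Crossing Graphs

The *crossing graph* of a family has the cuts as its vertices and the crossing pairs as its edges.

**PROPOSITION 7.1.** *For each of the seven types, the smallest rule that admits it admits no other type.*

PROOF. The crossing graphs of cliques are complete, and those of grids are complete bipartite. For windmills they are perfect matchings, for necklaces they are $n$ disjoint copies of $K_{1,n}$, and for bunches they have no edges. Comparing induced subgraphs leaves three possibilities to exclude. We use the fact that a chain and a star of three sets have different patterns.

First, a grid of order at least 3 does not occur in a grid of another type, since its two halves would have to lie in the two halves of that grid.

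Second, a windmill of order 3 does not occur in a necklace. Each of its pairs would include some $C_i$, and these three cuts would form both a chain and a star.

Third, a bunch of order 3 does not occur in a grid, windmill, or necklace. Call a cut of a noncrossing family *inner* if each of its sides contains a side of another cut. The bunch has three inner cuts that form a star. In a noncrossing subfamily of a grid, windmill, or necklace, the inner cuts form a chain, possibly empty. □

For rules that refer only to the crossing graph, the middle case of the trichotomy disappears.

**COROLLARY 7.2.** *Let $\mathcal G$ be a class of graphs closed under induced subgraphs. Consider unit capacities and families whose crossing graph is in $\mathcal G$. The problem is polynomial if the graphs of $\mathcal G$ have bounded matching number, and APX-hard otherwise.*

PROOF. The crossing graphs of cliques, grids, windmills, and necklaces have unbounded matching number. So in the first case Theorem 1.1(c) applies.

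In the second case, apply the five-coloring from Lemma 4.2 to a large matching. It yields a large induced matching or a large complete bipartite subgraph. By Ramsey's theorem the latter contains a large complete graph or a large induced complete bipartite graph. So $\mathcal G$ contains all graphs of one of these three kinds, and the rule admits windmills, cliques, or grids. □

## 8. Discussion and Open Problems

Theorem 1.1 concerns classes defined by the pairwise relations between cuts. Conditions on three or more cuts at a time can give further tractable classes. For example, the cuts that divide the vertices of an even cycle into two equal arcs cross pairwise. Yet every edge uses a cyclic interval of them, and the unit-capacity problem is the independent set problem for circular arcs. Is there a classification of all classes closed under deleting cuts and vertices?

Our lower bounds hold also for unbounded capacities, but the dynamic program needs $B$ to be fixed. We do not know the complete list of obstructions among crossing rules when the capacities are arbitrary.

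Finally, the exponents of our running times grow with Ramsey numbers of the excluded order $n$. Can case (c) be solved in time $f(n,B)$ times a fixed polynomial in the size of the input?
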